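\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{Dimension-Free Conditioning of Max-Det Matrix Completion\\
via a Trace and a Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum determinant matrix completion (MDMC) can be solved at large scale
by the Newton-CG method of Zhang, Fattahi and Sojoudi. Their main theorem
bounds the condition number of the Newton subproblem by a polynomial in the
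initial suboptimality $\phi_{\max}$ and an eigenvalue ratio $R$, with no
dependence on the dimension or the accuracy. We give a proof of a few
lines, which compares the sum of $2n$ eigenvalues with their product. The
published inequality needs a correction: an $8\times8$ example shows that
it is false for small $\phi_{\max}$. Our bound holds for every
$\phi_{\max}$, uses only one of the two original hypotheses, and implies
the published inequality whenever $\phi_{\max}\ge8.4$. It is at most
$6.3(1+\phi_{\max})^{4}R^{2}$, and we construct instances that
asymptotically reach $(1+\phi_{\max})^{4}R^{2}$.
\end{abstract}

\section{Introduction}

Consider an $n\times n$ symmetric matrix $C$ that is specified only on a
sparsity pattern $G$. Among its positive definite completions, the one with
the largest determinant is the inverse of the solution to
\begin{align}
\underset{X\succ0}{\text{minimize }} & \tr CX-\log\det X\label{eq:mdmc}\\
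\text{subject to } & X_{i,j}=0\quad\forall(i,j)\notin G.\nonumber
\end{align}
This is the \emph{maximum determinant matrix completion} (MDMC) problem. It
matters in statistics because, under suitable assumptions, its solution
coincides with the graphical lasso estimator when $C$ is a soft-thresholded
sample covariance matrix~\cite{FS17,ZFS18}.

\subsection{MDMC, Newton-CG, and conditioning}

Zhang, Fattahi and Sojoudi~\cite{ZFS18} enlarge $G$ to a chordal pattern
$\tilde{G}$ by adding $m$ edges, and apply Newton's method to the dual
problem
\begin{equation}
\hat{y}=\arg\min_{y\in\R^{m}}g(y),\qquad
g(y)=\max_{X\in\Sym_{\tilde{G}}^{n},\;X\succ0}
\{\log\det X-(C-A(y))\bullet X\}.\label{eq:dual}
\end{equation}
Here, $A$ is a linear isometry from $\R^{m}$ onto the symmetric matrices
supported on the added edges. Each Newton direction is found by conjugate
gradients (CG), at a cost governed by $\kappa_{g}=\cond(\nabla^{2}g(y))$.

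Write $X(y)$ for the maximizer in (\ref{eq:dual}). Given an initial point
$y_{0}$, set
\[
X_{0}=X(y_{0}),\qquad\hat{X}=X(\hat{y}),\qquad
\phi_{\max}=g(y_{0})-g(\hat{y}),\qquad
R=\frac{\lambda_{\max}(X_{0})}{\lambda_{\min}(\hat{X})}.
\]
The result that \cite{ZFS18} designates as its main one (Theorem~6 in the
arXiv text) asserts that
\begin{equation}
g(y)\le g(y_{0})\quad\text{and}\quad
\nabla g(y)^{T}(y-y_{0})\le\phi_{\max}\label{eq:hyp}
\end{equation}
together imply
\begin{equation}
\kappa_{g}\le4\left(1+\phi_{\max}^{2}R\right)^{2}.\label{eq:published}
\end{equation}
Neither $n$ nor the accuracy of $y$ appears on the right, and the
linear-time guarantee for the algorithm rests on this fact.

\subsection{Main results}

Our main contribution is a short proof of the conditioning theorem, in a
corrected form. Let $\tau\ge1$ solve $\tau-1-\log\tau=\phi_{\max}$. Using
only the second condition in (\ref{eq:hyp}), we show in
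Section~\ref{sec:bound} that
\begin{equation}
\kappa_{g}\le\tau^{4}R^{2}\le6.3\,(1+\phi_{\max})^{4}R^{2}.\label{eq:ours}
\end{equation}
For $\phi_{\max}\ge8.4$, the bound $\tau^{4}R^{2}$ is strictly smaller than
(\ref{eq:published}). For smaller $\phi_{\max}$, it yields
(\ref{eq:published}) with $\phi_{\max}$ rounded up to $8.4$. The whole
argument is in Appendix~\ref{app:proof}, and its only external input is the
standard formula for $g$ and its derivatives.

We do not prove (\ref{eq:published}) verbatim for all $\phi_{\max}$,
because that statement is false. Section~\ref{sec:examples} gives an
instance in which $\kappa_{g}=9$ while (\ref{eq:published}) claims
$\kappa_{g}\le4$. It also shows that little is lost in the correction: even
with both conditions in (\ref{eq:hyp}), our bound is optimal to within a
factor of $6.3$, and this factor tends to $1$ as $\phi_{\max}\to0$ or
$\phi_{\max}\to\infty$.

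\subsection{Related Work}

\textbf{The original argument.} The closest work is \cite[Appendix~B]{ZFS18},
and we take three ideas from it: the reduction from $\kappa_{g}$ to the
condition number of $X=X(y)$, the evaluation of $\tr X^{-1}\hat{X}$ and
$\tr X_{0}^{-1}X$, and the use of $t-1-\log t$. All three are derived again
below. The original argument bounds two matrix divergences separately, using
the descent hypothesis. It then proves a lemma relating a divergence to the
gap between extreme eigenvalues, transfers the two gaps to $X$, and
multiplies them. The transfer is invalid (Remark~\ref{rem:error}). We add
the two divergences before estimating anything, so that $\det X$ cancels,
and we use only the largest eigenvalue from each. This removes the descent
hypothesis, the gap lemma, and the transfer. The authors develop their
algorithm further in~\cite{FZS19}; our comments refer to the arXiv text
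of~\cite{ZFS18}.

\textbf{Trace and log-det potentials.} The quantity $\tr M-\log\det M-n$ is
Stein's loss~\cite{JS61}. Byrd and Nocedal~\cite{BN89} used the same
potential to control eigenvalues in quasi-Newton methods. The cancellation
in our proof can be viewed as a case of the three-point identity for Bregman
divergences~\cite{CT93}, although we do not invoke it.

\textbf{Eigenvalue bounds for log-det problems.} Convergence proofs in this
area commonly confine the iterates to a set $aI\preceq X\preceq bI$; see
\cite{HSDR14,RRGWM12,NFKY18}. Recently, Dolinsky and Zuk~\cite{DZ26}
studied Newton-CG for log-det minimization over a general subspace, obtaining
global convergence from the compactness of sublevel sets. We know of no
other proof or earlier correction of (\ref{eq:published}).

\subsection*{Notations}

The space $\Sym^{n}$ of real symmetric matrices carries the inner product
$X\bullet Y=\tr XY$, the norm $\|\cdot\|_{F}$, and the semidefinite order
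$\preceq$. The matrices supported on a pattern $G$ form the subspace
$\Sym_{G}^{n}$, and $P_{G}$ is the orthogonal projection onto it. The
patterns $G\subset\tilde{G}$ are symmetric and contain the diagonal, and
$C\in\Sym_{G}^{n}$ is assumed to have a positive definite completion. We
write $A^{T}$ for the adjoint of $A$, $X\oplus Y$ for a block-diagonal
matrix, and $\cond(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$. Finally,
\[
h(t)=t-1-\log t\qquad(t>0).
\]
This function is convex and nonnegative, and on $[1,\infty)$ it increases
strictly from $0$ to $\infty$.

\section{\label{sec:bound}The Condition Number Bound}

The proof compares $X=X(y)$ with $\hat{X}$ from below and with $X_{0}$ from
above. It rests on two observations.

\textbf{1. Only largest eigenvalues are needed.} If $\mu$ and $\nu$ are the
largest eigenvalues of $X^{-1}\hat{X}$ and $X_{0}^{-1}X$, then
$\hat{X}/\mu\preceq X\preceq\nu X_{0}$. Hence $\cond(X)\le\mu\nu R$.

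\textbf{2. The two spectra should be pooled.} Taken together, the $2n$
eigenvalues have sum at most $2n+\phi_{\max}$ and product exactly
$e^{-\phi_{\max}}$. This leaves no room for any of them to be large,
whatever the value of $n$.

\subsection{The bound is independent of the dimension}

\begin{thm}\label{thm:main}
Let $\phi\ge\phi_{\max}$, and let $\tau\ge1$ solve $h(\tau)=\phi$. If
$y\in\dom g$ satisfies $\nabla g(y)^{T}(y-y_{0})\le\phi$, then
\[
\kappa_{g}\le\tau^{4}
\left(\frac{\lambda_{\max}(X_{0})}{\lambda_{\min}(\hat{X})}\right)^{2}
=\tau^{4}R^{2}.
\]
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

Explicit polynomial bounds follow by estimating the scalar $\tau$.

\begin{cor}\label{cor:explicit}
If $y\in\dom g$ satisfies $\nabla g(y)^{T}(y-y_{0})\le\phi_{\max}$, then
\[
\kappa_{g}\le6.3\,(1+\phi_{\max})^{4}R^{2}\qquad\text{and}\qquad
\kappa_{g}\le4\max\{\phi_{\max},\,8.4\}^{4}R^{2}.
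\]
In particular, (\ref{eq:published}) holds whenever $\phi_{\max}\ge8.4$.
\end{cor}
\begin{proof}
For the first bound, take $\phi=\phi_{\max}$. Then
$1+\phi=\tau-\log\tau\ge(1-1/e)\tau$, and $(1-1/e)^{-4}<6.3$. For the
second, take $\phi=\max\{\phi_{\max},8.4\}$. The difference
\[
h(\sqrt{2}\phi)-\phi=(\sqrt{2}-1)\phi-\bigl(1+\log(\sqrt{2}\phi)\bigr)
\]
equals $3.479\ldots-3.474\ldots>0$ at $\phi=8.4$, and its derivative
$\sqrt{2}-1-1/\phi$ is positive from there on. Hence $\tau\le\sqrt{2}\phi$.
\end{proof}

\subsection{CG converges in $O(\log\epsilon^{-1})$ iterations}

On a positive definite system with condition number $\kappa$, CG reduces the
error in the energy norm by a factor $\epsilon\in(0,1)$ within
$\lceil\sqrt{\kappa}\log(2/\epsilon)\rceil$ iterations~\cite{Saad03}. At any
point covered by Corollary~\ref{cor:explicit}, the Newton direction is
therefore computed to this accuracy in at most
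\[
\left\lceil 2.6\,(1+\phi_{\max})^{2}R\,\log(2/\epsilon)\right\rceil
\text{ CG iterations.}
\]
This is $O(\log\epsilon^{-1})$ for bounded $\phi_{\max}$ and $R$, which is
exactly the consequence of (\ref{eq:published}) used in the complexity
analysis of~\cite{ZFS18}.

\begin{rem}
As in~\cite{ZFS18}, independence of the dimension means that $n$ enters only
through $\phi_{\max}$ and $R$. These two quantities may themselves grow
along a particular family of instances.
\end{rem}

\section{\label{sec:examples}Lower Bounds}

Two examples explain the form of Theorem~\ref{thm:main}. Neither is used in
its proof.

\subsection{Example 1: Two Four-Cycles}

The first example has a nonchordal pattern and an embedding with the fewest
possible added edges.

\begin{prop}\label{prop:counter}
There is an instance with $n=8$, $m=2$ and $C\succ0$ in which
(\ref{eq:hyp}) holds and (\ref{eq:published}) fails. The initial point may
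be taken to be either $y_{0}=\hat{y}$ or $y_{0}=0$.
\end{prop}
\begin{proof}
Let $G$ consist of two disjoint four-cycles, and form $\tilde{G}$ by adding
one chord to each. Let $W$ be the adjacency matrix of a four-cycle, let
$B=I+\delta W$ with $0<\delta<1/2$, and set $C=B\oplus3B\succ0$. If $g_{B}$
denotes the one-variable objective (\ref{eq:dual}) for the block $B$, then
rescaling the second block of $X$ gives
\[
g(u,v)=g_{B}(u)+g_{B}(v/3)-4\log3.
\]
The line $v=3u$ contains both $0$ and $\hat{y}$. On this line
$\nabla^{2}g=g_{B}''(u)\,\mathrm{diag}(1,1/9)$ with $g_{B}''(u)>0$, so
$\kappa_{g}=9$.

Take $y=y_{0}$, which always satisfies (\ref{eq:hyp}). If $y_{0}=\hat{y}$,
then $\phi_{\max}=0$ and (\ref{eq:published}) reads $9\le4$. If $y_{0}=0$,
let $\delta\to0$ with the patterns held fixed. By the implicit function
theorem, $X_{0}$ and $\hat{X}$ are continuous in $\delta$, and at $\delta=0$
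both equal $I\oplus\frac{1}{3}I$. Thus $\phi_{\max}\to0$ and $R\to3$, and
the right-hand side of (\ref{eq:published}) tends to $4<9$.
\end{proof}

\begin{rem}\label{rem:error}
The error in \cite[Appendix~B.2]{ZFS18} lies in the last step, which uses
\[
\phi_{\max}\ge\lambda_{\min}(\hat{X})
\left(\lambda_{\min}(X)^{-1/2}-\lambda_{\max}(X)^{-1/2}\right)^{2}
\]
and a similar inequality involving $X_{0}$. The preceding lemmas control the
gap between the extreme eigenvalues of $X^{-1}\hat{X}$, and this does not
control the gap for $X^{-1}$. At $y=y_{0}=\hat{y}$, the displayed inequality
would force $\hat{X}$ to be a multiple of the identity.
\end{rem}

\subsection{Example 2: Two Cliques}

The second example shows that Theorem~\ref{thm:main} is nearly tight. It is
posed in the generality of \cite[Appendix~B]{ZFS18}, where $\tilde{G}$ may
be any chordal pattern containing $G$.

\begin{prop}\label{prop:lower}
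Let $\phi>0$, $r\ge1$, and $s>1$ satisfy $s+1/s<\phi+2$. There is a sequence
of instances and points satisfying (\ref{eq:hyp}) along which
\[
\phi_{\max}\to\phi,\qquad R\to r,\qquad\liminf\kappa_{g}\ge s^{4}r^{2}.
\]
\end{prop}
\begin{proof}
The construction is given in Appendix~\ref{app:lower}.
\end{proof}

The choice $s=1+\phi$ is always allowed. So $\tau^{4}R^{2}$ exceeds the
worst case by a factor of at most $(\tau/(1+\phi))^{4}<6.3$, and this factor
tends to $1$ as $\phi\to0$ or $\phi\to\infty$. The choice $\phi=4$, $r=2$,
$s=5.8$ gives $s^{2}r=67.28>66=2(1+\phi^{2}r)$, so (\ref{eq:published})
still fails near $\phi_{\max}=4$. The least threshold above which it always
holds therefore lies between $4$ and $8.4$; we have not determined its exact
value.

\section{Conclusions}

The Newton subproblem of MDMC has a condition number bounded in terms of
$\phi_{\max}$ and $R$ alone, as Zhang, Fattahi and Sojoudi asserted. This
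follows from the trace and the determinant of
$X^{-1}\hat{X}\oplus X_{0}^{-1}X$. The resulting bound corrects the
published one for small $\phi_{\max}$, strengthens it for
$\phi_{\max}\ge8.4$, and has the optimal order $(1+\phi_{\max})^{4}R^{2}$.

\begin{thebibliography}{99}

\bibitem{ADV13}
M.~S. Andersen, J.~Dahl, and L.~Vandenberghe.
Logarithmic barriers for sparse matrix cones.
\emph{Optimization Methods and Software}, 28(3):396--423, 2013.
arXiv:1203.2742.

\bibitem{BN89}
R.~H. Byrd and J.~Nocedal.
A tool for the analysis of quasi-Newton methods with application to
unconstrained minimization.
\emph{SIAM Journal on Numerical Analysis}, 26(3):727--739, 1989.

\bibitem{CT93}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman
functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{DZ26}
Y.~Dolinsky and O.~Zuk.
A unique inverse decomposition of positive definite matrices under linear
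constraints.
arXiv:2601.18662, 2026.

\bibitem{FS17}
S.~Fattahi and S.~Sojoudi.
Graphical lasso and thresholding: Equivalence and closed-form solutions.
arXiv:1708.09479, 2017.

\bibitem{FZS19}
S.~Fattahi, R.~Y. Zhang, and S.~Sojoudi.
Linear-time algorithm for learning large-scale sparse graphical models.
\emph{IEEE Access}, 7, 2019.

\bibitem{HSDR14}
C.-J. Hsieh, M.~A. Sustik, I.~S. Dhillon, and P.~Ravikumar.
QUIC: Quadratic approximation for sparse inverse covariance estimation.
\emph{Journal of Machine Learning Research}, 15:2911--2947, 2014.

\bibitem{JS61}
W.~James and C.~Stein.
Estimation with quadratic loss.
In \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical
Statistics and Probability}, volume~1, pages 361--379, 1961.

\bibitem{NFKY18}
T.~Nakagaki, M.~Fukuda, S.~Kim, and M.~Yamashita.
A dual spectral projected gradient method for log-determinant semidefinite
problems.
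arXiv:1812.00523, 2018.

\bibitem{RRGWM12}
B.~Rolfs, B.~Rajaratnam, D.~Guillot, I.~Wong, and A.~Maleki.
Iterative thresholding algorithm for sparse inverse covariance estimation.
In \emph{Advances in Neural Information Processing Systems}, 2012.
arXiv:1211.2532.

\bibitem{Saad03}
Y.~Saad.
\emph{Iterative Methods for Sparse Linear Systems}.
SIAM, second edition, 2003.

\bibitem{ZFS18}
R.~Y. Zhang, S.~Fattahi, and S.~Sojoudi.
Large-scale sparse inverse covariance estimation via thresholding and
max-det matrix completion.
In \emph{Proceedings of the 35th International Conference on Machine
Learning}, PMLR 80:5766--5775, 2018. arXiv:1802.04911.

\end{thebibliography}

\appendix

\section{\label{app:proof}Bounding the Condition Number}

\subsection{Preliminaries}

We use the standard formulas for the conjugate of the log-det
barrier~\cite[Section~1.2]{ADV13}, composed with the map $y\mapsto C-A(y)$.
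The domain of $g$ is open. For $y\in\dom g$, the maximizer $X=X(y)$ is the
unique positive definite matrix in $\Sym_{\tilde{G}}^{n}$ with
\begin{equation}
P_{\tilde{G}}(X^{-1})=C-A(y),\label{eq:stationary}
\end{equation}
and
\begin{equation}
g(y)=\log\det X-n,\qquad\nabla g(y)=A^{T}(X),\qquad
\nabla^{2}g(y)=A^{T}\Hess^{-1}A,\label{eq:derivs}
\end{equation}
where $\Hess$ is the self-adjoint operator
$\Hess[Y]=P_{\tilde{G}}(X^{-1}YX^{-1})$ on $\Sym_{\tilde{G}}^{n}$.

Since $Y\bullet\Hess[Y]=\|X^{-1/2}YX^{-1/2}\|_{F}^{2}$, the eigenvalues of
$\Hess$ lie between $\lambda_{\max}(X)^{-2}$ and $\lambda_{\min}(X)^{-2}$.
Since $A$ is an isometry, those of $A^{T}\Hess^{-1}A$ lie between
$\lambda_{\min}(X)^{2}$ and $\lambda_{\max}(X)^{2}$. Hence
\begin{equation}
\kappa_{g}\le\cond(X)^{2}.\label{eq:reduce}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

For any $y,z\in\dom g$, equations (\ref{eq:stationary}) and
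(\ref{eq:derivs}) and the fact that $X(y)\in\Sym_{\tilde{G}}^{n}$ give
\begin{equation}
\tr\bigl(X(z)^{-1}X(y)\bigr)-n
=\bigl(X(z)^{-1}-X(y)^{-1}\bigr)\bullet X(y)
=A(y-z)\bullet X(y)
=\nabla g(y)^{T}(y-z).\label{eq:trace}
\end{equation}
Now let $y$ be as in the theorem, and write $X=X(y)$. List the eigenvalues
of $X^{-1}\hat{X}$ and $X_{0}^{-1}X$ together as $t_{1},\ldots,t_{2n}$.
They are positive, because these matrices are similar to
$X^{-1/2}\hat{X}X^{-1/2}$ and $X_{0}^{-1/2}XX_{0}^{-1/2}$. By
(\ref{eq:trace}), (\ref{eq:derivs}), and $\nabla g(\hat{y})=0$,
\[
\sum_{i=1}^{2n}t_{i}=2n+\nabla g(y)^{T}(y-y_{0})\le2n+\phi,\qquad
\prod_{i=1}^{2n}t_{i}=\frac{\det\hat{X}}{\det X_{0}}
=e^{-\phi_{\max}}\ge e^{-\phi}.
\]
Therefore $\sum_{i}h(t_{i})\le2\phi$. Let $\mu$ and $\nu$ be the largest
eigenvalues of $X^{-1}\hat{X}$ and $X_{0}^{-1}X$, respectively. Since $h$ is
convex and nonnegative,
\[
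h\Bigl(\frac{\mu+\nu}{2}\Bigr)\le\frac{h(\mu)+h(\nu)}{2}\le\phi=h(\tau),
\qquad\text{so}\qquad\sqrt{\mu\nu}\le\frac{\mu+\nu}{2}\le\tau.
\]
By the definition of $\mu$ and $\nu$, we have
$\hat{X}/\mu\preceq X\preceq\nu X_{0}$. Hence
$\cond(X)\le\mu\nu R\le\tau^{2}R$, and (\ref{eq:reduce}) gives
$\kappa_{g}\le\tau^{4}R^{2}$.\qed

\section{\label{app:lower}Proof of Proposition~\ref{prop:lower}}

Let $n=2k$, let $G$ be the diagonal pattern, let $\tilde{G}$ consist of two
disjoint $k$-cliques, and set $C=rI_{k}\oplus I_{k}$. All limits are taken
as $k\to\infty$. Let $J$ be the $k\times k$ all-ones matrix, and for
$0<a<k$ define
\[
E(a)=I+\frac{a-1}{k-1}(J-I)\succ0.
\]
This matrix has unit diagonal. Its eigenvalue is $a$ on the all-ones vector
and $(k-a)/(k-1)\to1$ on the orthogonal complement. For fixed $a$, the
function $h_{k}(a)=-\log\det E(a)$ therefore satisfies
\[
h_{k}(a)=-\log a-(k-1)\log\frac{k-a}{k-1}\to h(a),\qquad
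h_{k}'(a)=-\frac{1}{a}+\frac{k-1}{k-a}\to1-\frac{1}{a}.
\]

Define $y(a,b)$ by $C-A(y(a,b))=rE(a)\oplus E(b)$; it is an affine function
of $(a,b)$. Both blocks of $\tilde{G}$ are dense, so at this point
\[
X=(rE(a))^{-1}\oplus E(b)^{-1},\qquad\Hess^{-1}[Y]=XYX.
\]
At $y(1,1)=0$ the matrix $X$ is diagonal, so the gradient vanishes and
$\hat{y}=0$. It follows that $g(y(a,b))-g(\hat{y})=h_{k}(a)+h_{k}(b)$.

Let $\tau>1$ solve $h(\tau)=\phi$, and for large $k$ choose
$y_{0}=y(\tau,1)$ and $y=y(s,1/s)$. Then $\phi_{\max}=h_{k}(\tau)\to\phi$.
Also $\lambda_{\max}(X_{0})\to1$ and $\lambda_{\min}(\hat{X})=1/r$, so
$R\to r$. Next,
\[
g(y)-g(\hat{y})\to h(s)+h(1/s)=s+1/s-2<\phi.
\]
In particular $h(s)<h(\tau)$, so $s<\tau$, and
\begin{align*}
\nabla g(y)^{T}(y-y_{0})
 & =h_{k}'(s)(s-\tau)+h_{k}'(1/s)(1/s-1)\\
 & \to(1-1/s)(s-\tau)+(s+1/s-2)<\phi.
\end{align*}
Both conditions in (\ref{eq:hyp}) therefore hold for all large $k$.

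Finally, let $Y$ equal $J-I$ in one block and zero in the other, so that
$Y=A(d)$ for some $d$. Suppose that this block of $X=X(y)$ has eigenvalue
$x$ on the all-ones vector and $x'$ on its complement. Since $x'$ stays
bounded,
\[
\frac{d^{T}\nabla^{2}g(y)\,d}{d^{T}d}=\frac{\tr XYXY}{\|Y\|_{F}^{2}}
=\frac{(k-1)x^{2}+(x')^{2}}{k}\to x^{2}.
\]
We have $x=1/(rs)$ in the first block and $x=s$ in the second. The condition
number is at least the ratio of these two Rayleigh quotients, so
$\liminf\kappa_{g}\ge s^{4}r^{2}$.\qed

\end{document}
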